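\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\bs}{\bar{s}}
\newcommand{\htau}{\widehat{\tau}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\trim}{trim}
\DeclareMathOperator{\Reg}{Reg}

\title{The Cost of Estimated Weights under Quadratic Heteroskedastic Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

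\begin{abstract}
Weighted least squares needs the noise variances, which must usually be estimated from the same data. We determine what this costs in the model $y_i=x_i^\top\theta^*+\eta_i$, $i\le n$, where $\eta_i$ is Gaussian with variance $x_i^\top\Sigma^*x_i$ and $\Sigma^*\in\R^{d\times d}$ is an unknown positive semidefinite matrix. Counting the entries of $\Sigma^*$ suggests that useful weights require $d^2$ observations and that the relative loss of efficiency is $d^2/n$. We show that, over designs that spread their information evenly, the minimax loss is instead $\min\{\sqrt{d/n},\,d^2/n\}$ up to logarithms. This follows from an inequality valid for every design. Our estimator competes, within a factor $1+\epsilon$, with the known-variance estimator deprived of its $\widetilde O(d\min\{d,1/\epsilon\})$ most useful observations, and this number is optimal up to logarithms. We also estimate all but $\widetilde O(\min\{d/\gamma^4,d^2/\gamma^2\})$ of the variances to relative error $\gamma$, again optimally. We need no replicated measurements and no bound on the variance ratio. The gain is due to semidefiniteness: if $\Sigma^*$ need only give positive variances on the design, the loss can remain constant until $n\asymp d^2$.
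\end{abstract}

\section{Introduction}

When some measurements are noisier than others, an efficient analysis gives them less weight. The right weights are rarely known, so the analyst fits a model for the variances and plugs in the result. One natural model arises when each experimental unit has its own random coefficient vector, which makes the variance a quadratic form in the covariates~\cite{HH}.

Weltz et al.~\cite{Weltz} developed experimental design for this model. Their \texttt{HEAD} procedure fits the quadratic form by least squares over symmetric matrices, and their \texttt{H-RAGE} algorithm uses the fit to allocate and weight later measurements. The fit takes $O(\kappa^2d^2\log(|\mathcal X|/\delta))$ samples, where $\mathcal X$ is the arm set and $\kappa$ is the ratio of the largest variance to the smallest. They attribute the factor $d^2$ to the number of free entries in the matrix.

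Their model, however, assumes more than their estimator uses: the matrix is a covariance. We ask whether this changes the statistics. \emph{Must one pay for all $d^2$ entries in order to weight the data well?} We find that about $d$ observations suffice for good weights, and that the parameter count predicts the worst-case loss correctly only once $n$ exceeds $d^3$.

\subsection{Problem Setting}

The design $x_1,\dots,x_n\in\R^d$ is fixed and arbitrary. Random designs are covered by conditioning. We observe
\begin{equation}\label{eq:model}
y_i=x_i^\top\theta^*+\eta_i,\qquad \eta_i\sim\mathcal N(0,s_i)\ \text{independently},\qquad s_i=\sigma_i^2=x_i^\top\Sigma^*x_i>0,
\end{equation}
where $\theta^*$ and $\Sigma^*\succeq0$ are unknown. The target is $z^\top\theta^*$ for a given nonzero $z$ in the span of the design.

Call $a\in\R^n$ \emph{unbiased} if $\sum_ia_ix_i=z$, and write $\|a\|_s^2=\sum_ia_i^2s_i$. The oracle weighted least squares (WLS) estimator is $\htau^*=\sum_ia_i^*y_i$, where $a^*$ is the unbiased vector of least norm. For an integer $k\ge0$, define
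\begin{equation}\label{eq:Vk}
V_k(z)=\max_{|S|\le k}\ \min\big\{\|a\|_s^2:\ a\text{ unbiased},\ a_i=0\text{ for }i\in S\big\},
\end{equation}
with $\min\emptyset=\infty$. Thus $V_0(z)$ is the variance of the oracle, and $V_k(z)$ is its variance after it loses the $k$ observations most useful for $z$.

The \emph{regret} of an estimator $\htau$ is $\Reg(\htau)=(\htau-\htau^*)^2$. To interpret it, suppose that adding $x_i^\top u$ to every $y_i$ adds $z^\top u$ to $\htau$, as it does for the usual plug-in estimators. Then $\htau-\htau^*$ depends on the responses only through the oracle's residuals and is independent of $\htau^*$. Hence
\[
\E(\htau-z^\top\theta^*)^2=V_0(z)+\E\Reg(\htau),
\]
and $\Reg(\htau)/V_0(z)$ measures the relative loss of efficiency.

\subsection{Semidefiniteness Changes the Cost of Weighting}\label{sec:example}

Consider the covariates $(e_a+e_b)/\sqrt2$ for $a<b$, and let $\Sigma^*=I+\gamma W$, where $W$ is a symmetric sign matrix with zero diagonal. The variances are $1+\gamma W_{ab}$. For any $\gamma<1$ they are all positive, so a model that asks only for positive variances contains $\binom d2$ unrelated bits. But a typical sign matrix has an eigenvalue near $-2\sqrt d$. The semidefinite model contains a typical pattern only when $\gamma\lesssim d^{-1/2}$.

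The general reason is that $\sigma_i=\|(\Sigma^*)^{1/2}x_i\|$ is a Euclidean length. By the Johnson--Lindenstrauss lemma~\cite{JL}, some matrix of rank $O(\gamma^{-2}\log n)$ reproduces all $n$ variances to relative error $\gamma$. At that accuracy the model has about $d/\gamma^2$ parameters. Heuristically, fitting them gives mean squared relative error $\gamma^2+d/(\gamma^2n)$, whose minimum has order $\sqrt{d/n}$.

This count does not by itself give a good estimator of the mean. On a general design some variances cannot be learned, and a single badly underestimated variance can ruin WLS. Much of our proof is spent controlling the total size of these errors.

\subsection{Paper Contributions}
\begin{enumerate}
\item \textbf{Optimal Estimation of Most Variances.} On every design we estimate all but $\widetilde O(\min\{d/\gamma^4,d^2/\gamma^2\})$ variances to relative error $\gamma$, and we bound the total underestimation at the remaining points (Theorem~\ref{thm:var}). The count is optimal up to logarithms (Theorem~\ref{thm:varlb}).
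\item \textbf{An Oracle Inequality for Every Design.} A capped form of WLS has regret of order $(1+\epsilon)V_K(z)-V_0(z)$ with $K=\widetilde O(d\min\{d,1/\epsilon\})$ (Theorem~\ref{thm:main}). It comes with confidence intervals, which we apply to best-arm and level-set identification.
\item \textbf{The Minimax Loss of Efficiency.} On balanced designs the loss is $\min\{\sqrt{d/n},d^2/n\}$ up to logarithms. Without semidefiniteness it is at least of order $\min\{1,d^2/n\}$ (Theorem~\ref{thm:lb} and Corollary~\ref{cor:rate}).
\end{enumerate}
These are statistical results. Our variance estimator searches over exponentially many tests, and we do not claim a polynomial running time.

\section{Related Work}

\textbf{Weighted Least Squares with Estimated Weights.}
In fixed dimension, estimated weights attain the oracle's asymptotic variance under regularity conditions~\cite{Carroll,Robinson}. For parametric variance models the relative loss is of order $1/n$~\cite{Rothenberg,CWR}. Our $d^2/n$ regime is a finite-sample counterpart of those expansions. Bryan et al.~\cite{Bryan} characterize fixed weights that improve on ordinary least squares. The closest high-dimensional result we know is by Baby et al.~\cite{Baby}. For standard Gaussian covariates and $\Sigma^*=ff^\top$, their polynomial-time estimator attains the minimax squared error $\|f\|^2(1/n+d^2/n^2)$ up to logarithms. Their variance model has only $d$ parameters. We allow any rank and any design, and we determine the order of the gap to the oracle, which can be far smaller than the oracle's own error. Compton and Schramm~\cite{CS} study a different problem, in which the variances are not modeled as a function of the covariates.

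\textbf{Design and Bandits with Quadratic Variance.}
Besides~\cite{Weltz}, versions of~\eqref{eq:model} appear in active regression~\cite{Chaudhuri}, policy evaluation~\cite{SPEED} and regret minimization~\cite{Ezer}. In these works the learner chooses what to measure. Zhao et al.~\cite{Zhao} study best-arm identification when the noise variance is observed. Our results concern the analysis of data from a given design, in which no covariate need occur twice.

\textbf{Learning Semidefinite Matrices and Related Tools.}
Aaronson~\cite{Aaronson} showed that most measurements of a quantum state can be predicted long before the state can be estimated. See also~\cite{ACHKN}, and see~\cite{KX} for slow and fast rates in estimating density matrices. Those guarantees use a known trace normalization. Here the errors are relative, and a suitable normalization must be learned.

Several of our tools are borrowed. Lemma~\ref{lem:cover} combines matrix exponentiated gradient updates~\cite{TRW} with the passage from mistake bounds to covering numbers~\cite{Zhang}. Our tests follow minimum distance estimation~\cite{Yatracos}, regression depth~\cite{RH} and multicalibration~\cite{HKRR}. The initialization uses barycentric spanners~\cite{AK} and a sampling argument in the style of Clarkson~\cite{Clarkson}. Cross-fitting goes back at least to~\cite{Schick}, and caps on the weights of a linear estimator appear, for example, in~\cite{AIW}.

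\section{Variance Estimation on Arbitrary Designs}\label{sec:var}

Algorithm~\ref{alg:vest}, \texttt{VEST} (Variance Estimation by Set Tests), estimates the variances on each half of the data from the responses in the other half.

\textbf{Notation.}
Fix $\delta\in(0,1/2]$ and let $\Lambda=\log(2nd/\delta)$. The letters $C,c$ denote positive universal constants that may change between occurrences, while numbered constants are fixed. The notation $\widetilde O$ hides powers of $\Lambda$. For a symmetric matrix $B$, write $B[i]=x_i^\top Bx_i$. For $Q\succ0$, let
\[
\K(Q)=\{B\succeq0:\tr(Q^{-1}B)\le d\}.
\]
The algorithm uses the parameters
\[
\nu=(30n/\delta)^2,\qquad J=3+\lceil\log_2(nd\nu^2)\rceil,\qquad p=1-2^{-1/J},\qquad D_1=C_2d\Lambda^4 .
\]
Note that $J\asymp1/p\asymp\Lambda$.

\textbf{General Approach.}
We first find a rough estimate $\widetilde\theta$ using only the signs of residuals, which requires no knowledge of the noise scale. Fresh squared residuals then have means $\bar\Sigma[i]$, where
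\begin{equation}\label{eq:Sbar}
\bar\Sigma=\Sigma^*+(\widetilde\theta-\theta^*)(\widetilde\theta-\theta^*)^\top\succeq0 .
\end{equation}
We then maintain a reference matrix $Q$ with $\bar\Sigma\in\K(Q)$. Within $\K(Q)$, discrepancies of size $L\,Q[i]$ can be described with $\widetilde O(d/L)$ bits. A matrix fitted by suitable tests therefore makes only $\widetilde O(d/L)$ errors of that size. Summing over $L$ bounds the total underestimation by $\widetilde O(d)$.

That bound is a convex constraint on $\bar\Sigma$. The matrix of largest determinant satisfying it is again a valid reference, and at most points its excess over the true scale is halved. After logarithmically many rounds the reference has the right scale at most points.

\begin{algo}[\texttt{VEST}]\label{alg:vest}
Assign each index to $F_1$ or $F_2$ by an independent fair coin. For $F=F_1$ and for $F=F_2$, do the following.
\begin{enumerate}
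\item Split the indices outside $F$ into $T_1,\dots,T_J$, placing each in $T_j$ independently with probability $2p(1-p)^{j-1}$.
\item Choose $\widetilde\theta$ passing the sign tests~\eqref{eq:signtest} on $T_1$. Write $R_i=(y_i-x_i^\top\widetilde\theta)^2$.
\item Let $E=\mathrm{span}\{x_i:i\in T_2\}$. Discard the indices with $x_i\notin E$, and regard all later matrices as acting on $E$. Set $Q_2=n\nu\big(\sum_{i\in T_2}x_ix_i^\top/R_i\big)^{-1}$.
\item For $j=3,\dots,J$, let $I_j$ be the undiscarded indices outside $T_1\cup\dots\cup T_{j-1}$. Choose $B_j\in\K(Q_{j-1})$ passing the variance tests~\eqref{eq:vartest} on $T_j$. Let $Q_j$ maximize the determinant over
\begin{equation}\label{eq:Cj}
\mathcal C_j=\Big\{B\in\K(Q_{j-1}):\ \sum_{i\in I_j}\Big(\frac{B[i]}{B_j[i]+Q_{j-1}[i]/16}-2\Big)_+\le D_1\Big\}.
\end{equation}
\item For $i\in F$, output $\hs_i=\max\{B_J[i],\,Q_{J-1}[i]/16\}$. Output $\hs_i=\infty$ if $i$ was discarded or if some step could not be carried out.
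\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:var}
Let $D=Cd\Lambda^5$. For every design, every $\theta^*$ and every $\Sigma^*\succeq0$ in~\eqref{eq:model}, with probability at least $1-\delta$,
\begin{align}
\#\{i:|s_i/\hs_i-1|>\gamma\}&\le D\min\{\gamma^{-4},\,d\gamma^{-2}\}\quad\text{for all }\gamma\in(0,1],\label{eq:count}\\
\sum_{i=1}^n(s_i/\hs_i-4)_+&\le D.\label{eq:l1}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:var}. Both regimes of~\eqref{eq:count} are necessary, as we prove in Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:varlb}
Let $d\ge C$ and $0<\gamma\le c/\sqrt{\log d}$. There is a design of size $n\asymp d\min\{\gamma^{-4},d\gamma^{-2}\}$ such that every estimator satisfies
\[
\E\,\#\{i:|s_i/\hs_i-1|>\gamma\}\ge0.4\,n
\]
for some $\Sigma^*\succeq0$ with all $s_i\in[1/2,3/2]$. This holds even if $\theta^*$ is known.
\end{theorem}

\textbf{Theoretical Comparison.}
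The analysis of \texttt{HEAD} gives relative error $\gamma$ at every arm from $\widetilde O(\kappa^2d^2/\gamma^2)$ measurements chosen by optimal design. Theorem~\ref{thm:var} gives relative error $\gamma$ at, say, $99\%$ of the observations from $\widetilde O(d/\gamma^4)$ measurements, however they were placed. Our guarantee permits exceptions, so it does not improve the maximum error studied in~\cite{Weltz}. We show next that it is what weighting requires.

\section{Estimation and Identification with Unknown Weights}\label{sec:wls}

\subsection{Linear Estimation with Capped Weights}

Plugging $\hs$ into WLS is unsafe, because the estimator may rely heavily on one of the exceptions in Theorem~\ref{thm:var}. We therefore penalize the largest contribution of any one observation.

\begin{algo}[\texttt{C-WLS}, Capped Weighted Least Squares]\label{alg:cwls}
Given $z$ and $\epsilon\in[0,1]$, let $k=\lceil C_3d\Lambda^6\min\{d,1/\epsilon\}\rceil$.
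\begin{enumerate}
\item Run \texttt{VEST} to obtain $F_1,F_2$ and $\hs$.
\item For $h=1,2$, let $a^{(h)}$ minimize
\begin{equation}\label{eq:P}
P(a)=\sum_ia_i^2\hs_i+k\max_ia_i^2\hs_i
\end{equation}
over unbiased vectors supported on $\{i\in F_h:\hs_i<\infty\}$. The sum and maximum run over that set.
\item Output $\htau=\frac12\sum_i(a_i^{(1)}+a_i^{(2)})y_i$ and $\widehat V=\frac34\big(P(a^{(1)})+P(a^{(2)})\big)$. If either program is infeasible, output $\htau=0$ and $\widehat V=\infty$.
\end{enumerate}
\end{algo}

\subsection{Optimal Loss of Efficiency}

A rate in terms of $n$ is meaningful only if the information about $z$ is not concentrated in a few observations. The following definition supplies an effective sample size.

\begin{definition}
An instance is \emph{$N$-balanced} for $z$ if $V_k(z)\le(1+k/N)V_0(z)$ for all integers $k\in[d,N]$.
\end{definition}

It suffices that every $k$ observations, for $k\in[d,N]$, contribute at most a fraction $k/(2N)$ of $\sum_ix_ix_i^\top/s_i$ in the semidefinite order. This condition involves only the vectors $x_i/\sigma_i$, so it permits any variance ratio.

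\begin{theorem}\label{thm:lb}
Let $d\ge C$ and $n_0\ge d\log^2d$.
\begin{enumerate}
\item[(a)] There are a design of size $n\asymp n_0$ and a target $z$ with the following property. For every estimator $\htau$ and every $\theta^*$, there is $\Sigma^*\succeq0$ such that all $s_i\in[1/2,3/2]$, the instance is $(n/12)$-balanced, and
\[
\PP\Big(\Reg(\htau)\ge c\min\big\{\sqrt{d/n},\,d^2/n\big\}V_0(z)\Big)\ge0.9 .
\]
\item[(b)] If $\Sigma^*$ may be any symmetric matrix with all $s_i\in[1/2,3/2]$, the same statement holds with the rate $\min\{1,d^2/n\}$.
\end{enumerate}
\end{theorem}

\subsection{An Oracle Inequality for Every Design}

\begin{theorem}\label{thm:main}
Let $K=25k=O(d\Lambda^6\min\{d,1/\epsilon\})$. For every instance of~\eqref{eq:model} and every target $z$, with probability at least $1-4\delta$, \texttt{C-WLS} satisfies
\begin{equation}\label{eq:oracle}
\Reg(\htau)\le4\log(4/\delta)\,\big[(1+\epsilon)V_K(z)-V_0(z)\big]
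\end{equation}
and
\begin{equation}\label{eq:ci}
(\htau-z^\top\theta^*)^2\le4\log(4/\delta)\,\widehat V,\qquad\widehat V\le6V_K(z).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:K}
The number $K$ is optimal up to logarithms. Suppose that $A\ge1$, $d\ge C$ and $\epsilon\le c/(A\log d)$. There is a design of size at most $d^3$ on which the bound $\Reg(\htau)\le A[(1+\epsilon)V_K(z)-V_0(z)]$ can hold with probability $1/2$ for all instances only if $K\ge cA^{-2}d\min\{d,1/\epsilon\}$. See Appendix~\ref{app:lb}.
\end{remark}

\textbf{Proof Overview.}
Errors in the weights affect the variance of a linear estimator only to second order, so relative errors below $\sqrt\epsilon$ cost a factor $1+O(\epsilon)$. By Theorem~\ref{thm:var}, the larger errors have total size $\widetilde O(d\min\{d,1/\epsilon\})$, and the penalty in~\eqref{eq:P} absorbs them. By duality, the penalty costs no more than deleting $O(k)$ observations. Finally, the first-order effects of splitting the data cancel between the two halves. The details are in Appendix~\ref{app:ub}.

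\begin{corollary}\label{cor:rate}
Let $N\ge Cd\Lambda^6$. For a choice of $\epsilon$ depending only on $d$, $N$ and $\Lambda$, on every $N$-balanced instance, with probability at least $1-4\delta$,
\[
\frac{\Reg(\htau)}{V_0(z)}\le C\log(4/\delta)\,\min\Big\{\Lambda^3\sqrt{\frac dN},\ \Lambda^6\frac{d^2}N\Big\}.
\]
\end{corollary}
\begin{proof}
Let $\zeta$ be the minimum in the display. Take $\epsilon=\zeta$ if the first term attains it, and $\epsilon=0$ otherwise. In both cases $d\le K\le C\zeta N\le N$. Hence $(1+\epsilon)V_K-V_0\le(\epsilon+2K/N)V_0\le C\zeta V_0$.
\end{proof}

With $N=n/12$, this matches Theorem~\ref{thm:lb}(a) up to logarithms.

\subsection{Best-Arm and Level-Set Identification}

Let $\mathcal Z$ be a finite set of nonzero items in the span of the design. In best-arm identification (\texttt{BAI}) we seek the maximizer $z^*$ of $z^\top\theta^*$, and we let $\mathcal Y$ be the differences of distinct items. In level-set identification (\texttt{LS}) we seek the items with $z^\top\theta^*>\alpha$, and we let $\mathcal Y=\mathcal Z$.

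Run \texttt{C-WLS} on every target in $\mathcal Y$ with $\epsilon=1$ and confidence parameter $\delta/(4|\mathcal Y|)$, and form the intervals given by~\eqref{eq:ci}. For \texttt{BAI}, report $z$ if the intervals for all $z-z'$ lie above zero. For \texttt{LS}, if no interval contains $\alpha$, report the items whose intervals lie above it. Otherwise abstain.

\begin{corollary}
With probability at least $1-\delta$ this rule gives no wrong answer, and it gives the right answer provided that
\[
96\log(16|\mathcal Y|/\delta)\max_{z\ne z^*}\frac{V_K(z^*-z)}{((z^*-z)^\top\theta^*)^2}<1\quad(\texttt{BAI}),
\]
or
\[
96\log(16|\mathcal Y|/\delta)\max_{z\in\mathcal Z}\frac{V_K(z)}{(z^\top\theta^*-\alpha)^2}<1\quad(\texttt{LS}),
\]
where $K=O\big(d\log^6(nd|\mathcal Y|/\delta)\big)$.
\end{corollary}
\begin{proof}
By a union bound, \eqref{eq:ci} holds for all targets. The stated condition makes each relevant interval shorter than the corresponding gap.
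\end{proof}

Up to constants and the replacement of $V_0$ by $V_K$, this is the known-variance verification condition of~\cite[Section~4.2]{Weltz} for the given design.

\section{Conclusion}

In the quadratic variance model, semidefiniteness reduces the cost of constant-factor efficiency from about $d^2$ observations to about $d$. It also produces a range $d\ll n\ll d^3$ in which the worst-case loss from estimating the weights decays as $n^{-1/2}$. We have not optimized the logarithmic factors or treated non-Gaussian noise. The main question left open is whether Theorem~\ref{thm:main} can be attained in polynomial time with $K=\widetilde O(d)$ on every design.

\appendix

\section{Technical Preliminaries}

\begin{proposition}\label{prop:facts}
We use the following standard facts.
\begin{enumerate}
\item[(i)] Any $m$ affine functions on $\R^q$ realize at most $\sum_{j\le q}2^j\binom mj\le(2m+1)^q$ sign patterns in $\{-,0,+\}^m$.
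\item[(ii)] \cite[Theorem~2.10]{BLM} If $X_i$ are independent and $\sum_i\E|X_i|^q\le\frac{q!}2vb^{q-2}$ for all integers $q\ge2$, then $\PP\big(|\sum_i(X_i-\E X_i)|>\sqrt{2vt}+bt\big)\le2e^{-t}$.
\item[(iii)] (Golden--Thompson~\cite{Bhatia}) For symmetric $A,B$, we have $\tr e^{A+B}\le\tr(e^Ae^B)$.
\item[(iv)] \cite[Theorem~4.4.5]{Vershynin} An $r\times r$ matrix of independent uniform signs has operator norm at most $C(\sqrt r+t)$ with probability at least $1-2e^{-t^2}$.
\item[(v)] \cite{Erdos} If $\omega_g$ are independent uniform signs and at least $m$ of the numbers $|b_g|$ are at least $t$, then $\sum_g\omega_gb_g$ lies in any given open interval of length $2t$ with probability at most $m^{-1/2}$.
\item[(vi)] \cite{Sion} If a continuous function is convex in $b$ on a convex set and concave in $\mu$ on a compact convex set, then $\inf_b\max_\mu=\max_\mu\inf_b$.
\end{enumerate}
\end{proposition}

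For a finite family $\cS$ of index sets and $\delta'\in(0,1)$, define
\[
t_\cS=\log(2|\cS|/\delta'),\qquad w_\cS(S)=C_1\big(\sqrt{p|S|t_\cS}+t_\cS\big).
\]

\begin{lemma}\label{lem:sample}
Let $T$ contain each element of $I$ independently with probability $p$. Let $(\xi_i)_{i\in I}$ be independent of one another and of $T$, with $|\xi_i|\le1+g_i^2$ for standard normal variables $g_i$. Let $\cS$ be a fixed family of subsets of $I$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta'$, every $S\in\cS$ satisfies $\big|\sum_{i\in S\cap T}\xi_i-p\sum_{i\in S}\E\xi_i\big|\le w_\cS(S)$.
\item[(b)] If $\gamma\in(0,1]$ and $\gamma p|S|\le4w_\cS(S)$, then $|S|\le Ct_\cS/(p\gamma^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\E|\mathbf 1\{i\in T\}\xi_i|^q\le p\,q!\,C^q$. Part (a) follows from Proposition~\ref{prop:facts}(ii) and a union bound, for a large enough $C_1$. For (b), solve the quadratic inequality in $\sqrt{p|S|}$.
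\end{proof}

\section{Proofs of Variance Estimation}\label{app:var}

We analyze one of the two runs of Algorithm~\ref{alg:vest}, without conditioning on $F$. An index belongs to $T_j$ with probability $p(1-p)^{j-1}$. So, given $T_1,\dots,T_{j-1}$ and their responses, each remaining index belongs to $T_j$ independently with probability $p$, and its noise is still independent with law $\mathcal N(0,s_i)$. We apply Lemma~\ref{lem:sample} under this conditioning.

Let $\mathcal G$ be the powers of two in $[1/(32n),1/2]$, and let $\mathcal L$ be the powers of two in $[1/16,d]$. The proof uses one event of failure probability $\delta/10$ and $O(\Lambda^3)$ events of failure probability $\delta'$. We take $\delta'=c\delta/\Lambda^3$, so that a run fails with probability at most $\delta/2$ and $\log(2/\delta')=O(\Lambda)$. Each lemma below is asserted on the intersection of the events introduced up to that point, and for any measurable choices made by the algorithm. Put
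\[
D_0=d\Lambda^2/p\asymp d\Lambda^3 .
\]

\subsection{Analysis of the Sign Tests}

Let $m_0=\lceil200\log(2n)\rceil$. Let $\mathcal M$ consist of the sets
\[
\{i:\ x_i^\top b_l>0\text{ for at least }3m_0/4\text{ values of }l\},\qquad b_1,\dots,b_{m_0}\in\R^d .
\]
Proposition~\ref{prop:facts}(i) gives $|\mathcal M|\le(2n+1)^{dm_0}$, so $t_{\mathcal M}=O(d\Lambda^2)$. A vector $\theta$ \emph{passes the sign tests} if
\begin{equation}\label{eq:signtest}
\Big|\sum_{i\in S\cap T_1}\sign(x_i^\top\theta-y_i)\Big|\le w_{\mathcal M}(S)\qquad\text{for all }S\in\mathcal M .
\end{equation}

\begin{lemma}\label{lem:mean}
The vector $\theta^*$ passes. If $\widetilde\theta$ passes and $\Delta_i=x_i^\top(\widetilde\theta-\theta^*)$, then for all $\beta\in(0,1]$,
\[
\#\{i:|\Delta_i|>\beta\sigma_i\}\le CD_0/\beta^2 .
\]
\end{lemma}
\begin{proof}
For each $\beta\in\{0\}\cup\mathcal G\cup(-\mathcal G)$, apply Lemma~\ref{lem:sample}(a) to $\mathcal M$ and $\xi_i=\sign(\beta\sigma_i-\eta_i)$. The mean of $\xi_i$ is $2\Phi(\beta)-1$, where $\Phi$ is the standard normal distribution function. The case $\beta=0$ shows that $\theta^*$ passes.

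Fix a passing $\widetilde\theta$ and $\beta\in\mathcal G$. We claim that some $S\in\mathcal M$ satisfies
\begin{equation}\label{eq:sandwich}
\{i:\Delta_i>2\beta\sigma_i\}\subseteq S\subseteq\{i:\Delta_i>\beta\sigma_i\}.
\end{equation}
Draw $b_1,\dots,b_{m_0}$ independently from $\mathcal N(\widetilde\theta-\theta^*,4\beta^2\Sigma^*)$. Then $\PP(x_i^\top b_l>0)=\Phi(\Delta_i/(2\beta\sigma_i))$. This exceeds $0.8$ when $\Delta_i>2\beta\sigma_i$ and is below $0.7$ when $\Delta_i\le\beta\sigma_i$. By Hoeffding's inequality, each index violates~\eqref{eq:sandwich} with probability at most $e^{-m_0/200}\le1/(2n)$. The claim follows.

On $S$ we have $\sign(x_i^\top\widetilde\theta-y_i)=\sign(\Delta_i-\eta_i)\ge\sign(\beta\sigma_i-\eta_i)$. Summing over $S\cap T_1$ gives
\[
\tfrac\beta2\,p|S|\le(2\Phi(\beta)-1)p|S|\le2w_{\mathcal M}(S).
\]
Lemma~\ref{lem:sample}(b) yields $|S|\le CD_0/\beta^2$. Negative $\Delta_i$ are treated symmetrically. Rounding to the grid proves the lemma for $\beta\ge1/n$, and for smaller $\beta$ the bound exceeds $n$.
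\end{proof}

Let $\bar\Sigma$ be as in~\eqref{eq:Sbar}, and put $\bs_i=\bar\Sigma[i]=s_i+\Delta_i^2$. Condition on $T_1$ and its responses. For $i\notin T_1$, the ratio $R_i/\bs_i$ is the square of a normal variable with second moment one. Therefore
\begin{equation}\label{eq:R}
\E R_i=\bs_i,\qquad R_i/\bs_i\le1+\eta_i^2/s_i,\qquad\PP(R_i\le t^2\bs_i)\le2t\quad(0<t\le1/4).
\end{equation}
The second statement is Cauchy--Schwarz. For the third, the normal variable has either standard deviation at least $1/2$ or mean at least $3/4$ in absolute value. In both cases its density is at most one on $[-1/4,1/4]$.

\subsection{Analysis of the Initial Reference}

From now on, $\bar\Sigma$ denotes its restriction to $E$ as a quadratic form.

\begin{lemma}\label{lem:init}
We have $\bar\Sigma\in\K(Q_2)$. All but $CD_0$ indices outside $T_1$ satisfy $x_i\in E$ and $Q_2[i]\le nd\nu^2\bs_i$.
\end{lemma}
\begin{proof}
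By~\eqref{eq:R} and Markov's inequality, $\nu^{-1}\le R_i/\bs_i\le\nu$ for all $i\in T_2$, except with probability $3n/\sqrt\nu=\delta/10$. Then $\tr(Q_2^{-1}\bar\Sigma)=(n\nu)^{-1}\sum_{i\in T_2}\bs_i/R_i\le1$.

Let $\bar x_i=x_i/\sqrt{\bs_i}$. For a set $U$ of at most $d$ indices, let $O_U$ contain those $i\notin T_1$ for which $\bar x_i$ is not a combination of $(\bar x_l)_{l\in U}$ with coefficients in $[-1,1]$. There are at most $(n+1)^d$ sets $U$, and $T_2$ misses $O_U$ with probability at most $e^{-p|O_U|}$. So, except with probability $\delta'$, every $O_U$ missed by $T_2$ has size at most $(d\log(n+1)+\log(1/\delta'))/p\le CD_0$.

Choose $U\subseteq T_2$ so that $(\bar x_l)_{l\in U}$ is a basis of $E$ of largest volume. By Cramer's rule, $T_2$ misses $O_U$. For $i\notin O_U\cup T_1$ we have $x_i\in E$ and
\[
Q_2[i]\le n\nu^2\bs_i\ \bar x_i^\top\Big(\sum_{l\in U}\bar x_l\bar x_l^\top\Big)^{-1}\bar x_i\le nd\nu^2\bs_i.\qedhere
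\]
\end{proof}

\subsection{Analysis of the Variance Tests}

Fix a round $j\ge3$, and assume inductively that $\bar\Sigma\in\K(Q_{j-1})$. Write $Q=Q_{j-1}$, $q_i=Q[i]$ and $I=I_j$. The next lemma shows that $\K(Q)$ has smaller covers at higher levels $L$.

\begin{lemma}\label{lem:cover}
For $\gamma\in(0,1/2]$ and $L>0$ there is a set $\mathcal N_{\gamma,L}\subset[0,\infty)^I$, depending only on $Q$ and the covariates in $I$, with
\[
\log|\mathcal N_{\gamma,L}|\le\frac{d\log(d+1)\log(2n+1)}{\gamma^2L},
\]
such that for every $B\in\K(Q)$ some $f\in\mathcal N_{\gamma,L}$ satisfies
\[
\Big|\log\frac{B[i]/q_i+L}{f_i+L}\Big|\le2\gamma\qquad\text{for all }i\in I .
\]
\end{lemma}
\begin{proof}
On $E\oplus\R$, let $\Pi_i$ be the orthogonal projection onto the unit vector $(Q^{1/2}x_i/\sqrt{q_i},0)$. Given $B\in\K(Q)$, set
\[
\varrho=\tfrac1d\big[Q^{-1/2}BQ^{-1/2}\oplus(d-\tr(Q^{-1}B))\big].
\]
Then $\varrho\succeq0$, $\tr\varrho=1$, and $b_i:=B[i]/q_i=d\tr(\varrho\Pi_i)$. For symmetric $H$, define
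\[
f_i(H)=d\,\frac{\tr(e^H\Pi_i)}{\tr e^H},\qquad\Psi(H)=\log\tr e^H-\tr(\varrho H).
\]
We have $\Psi\ge0$ and $\Psi(0)\le\log(d+1)$.

Start from $H=0$. While some $i$ has $|b_i-f_i(H)|>\gamma(f_i(H)+L)$, add $\beta\Pi_i$ to $H$, where $\beta=\gamma\sign(b_i-f_i(H))$. Since $e^{\beta\Pi_i}=\mathrm{Id}+(e^\beta-1)\Pi_i$, Golden--Thompson gives
\[
d\,[\Psi(H+\beta\Pi_i)-\Psi(H)]\le(e^\beta-1)f_i-\beta b_i\le\gamma^2f_i-\gamma|b_i-f_i|<-\gamma^2L .
\]
So the process stops within $m=\lfloor d\log(d+1)/(\gamma^2L)\rfloor$ steps. At that point $(b_i+L)/(f_i+L)\in[1-\gamma,1+\gamma]\subset[e^{-2\gamma},e^{2\gamma}]$ for all $i$. Let $\mathcal N_{\gamma,L}$ contain $f(H)$ for every sum $H$ of at most $m$ terms $\pm\gamma\Pi_i$. There are at most $(2n+1)^m$ such sums.
\end{proof}

The variance tests use the families
\begin{align*}
\cS_{\gamma,L}&=\big\{\{i\in I:f_i+L>e^{5\gamma}(f'_i+L)\}:\ f,f'\in\mathcal N_{\gamma,L}\big\}\qquad(\gamma\in\mathcal G,\ L\in\mathcal L),\\
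\cS_0&=\big\{\{i\in I:H[i]>0\}:\ H\text{ symmetric}\big\}.
\end{align*}
Since $L\le d$, we have $t_{\cS_{\gamma,L}}\le Cd\Lambda^2/(\gamma^2L)$. By Proposition~\ref{prop:facts}(i), $t_{\cS_0}\le Cd^2\Lambda$. A matrix $B$ \emph{passes the variance tests} if $B[i]>0$ on $I$ and, for each of these families $\cS$,
\begin{equation}\label{eq:vartest}
\Big|\sum_{i\in S\cap T_j}\frac{R_i}{B[i]}-p|S|\Big|\le w_\cS(S)\qquad\text{for all }S\in\cS .
\end{equation}

\begin{lemma}\label{lem:fit}
The matrix $\bar\Sigma$ passes. For all $\gamma\in(0,1]$ and $L\in\mathcal L$,
\begin{align}
\#\Big\{i\in I:\Big|\log\frac{B_j[i]+Lq_i}{\bs_i+Lq_i}\Big|>\gamma\Big\}&\le\frac{CD_0}{\gamma^4L},\label{eq:level}\\
\#\Big\{i\in I:\Big|\log\frac{B_j[i]}{\bs_i}\Big|>\gamma\Big\}&\le\frac{CD_0d}{\gamma^2}.\label{eq:param}
\end{align}
\end{lemma}
\begin{proof}
The families are determined by $T_1,\dots,T_{j-1}$ and their responses. So $\bar\Sigma$ passes, by~\eqref{eq:R} and Lemma~\ref{lem:sample}(a).

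Let $(B,B')$ be $(B_j,\bar\Sigma)$ or $(\bar\Sigma,B_j)$. Suppose that $S\in\cS$ and $B[i]\ge e^\gamma B'[i]$ on $S$. Both matrices pass, so
\[
p|S|-w_\cS(S)\le\sum_{i\in S\cap T_j}\frac{R_i}{B[i]}\le e^{-\gamma}\big(p|S|+w_\cS(S)\big).
\]
As $1-e^{-\gamma}\ge\gamma/2$, Lemma~\ref{lem:sample}(b) gives $|S|\le Ct_\cS/(p\gamma^2)$. Applying this to the member of $\cS_0$ defined by $H=B-e^\gamma B'$ proves~\eqref{eq:param}.

Now let $\gamma\in\mathcal G$. Let $f,f'$ approximate $B,B'$ as in Lemma~\ref{lem:cover}, and let $S\in\cS_{\gamma,L}$ be the set they define. Then
\[
\Big\{i:\log\frac{B[i]+Lq_i}{B'[i]+Lq_i}>9\gamma\Big\}\subseteq S\subseteq\Big\{i:\log\frac{B[i]+Lq_i}{B'[i]+Lq_i}>\gamma\Big\}\subseteq\{i:B[i]>e^\gamma B'[i]\}.
\]
Hence the first set has size at most $CD_0/(\gamma^4L)$. Rounding to the grid proves~\eqref{eq:level} for $\gamma\ge1/n$, and for smaller $\gamma$ the bound exceeds $n$.
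\end{proof}

\begin{lemma}\label{lem:update}
Let $v_i=B_j[i]+q_i/16$. If $C_2$ is large enough, then
\begin{equation}\label{eq:excess}
\sum_{i\in I}(\bs_i/v_i-2)_+\le D_1 .
\end{equation}
Moreover, $Q_j\succ0$, $\bar\Sigma\in\K(Q_j)$, and $Q_j[i]\le6\bs_i+q_i/2$ for all but $CD_1$ indices in $I$.
\end{lemma}
\begin{proof}
Apply~\eqref{eq:level} with $\gamma=1/2$. For each $L\in\mathcal L$, all but $CD_0/L$ indices satisfy
\[
\bs_i\le2(B_j[i]+Lq_i)\le32Lv_i .
\]
Every index satisfies $\bs_i\le dq_i\le16dv_i$, because $\bar\Sigma\in\K(Q)$. Thus $\#\{i:\bs_i/v_i>t\}\le CD_0/t$ for $2\le t\le16d$, and the count is zero for larger $t$. Integrating over $t$ bounds the sum in~\eqref{eq:excess} by $CD_0\log(8d)\le D_1$.

The set $\mathcal C_j$ in~\eqref{eq:Cj} is compact and convex. It contains $Q/16\succ0$, and it contains $\bar\Sigma$ by~\eqref{eq:excess}. So $Q_j\succ0$, and first-order optimality for $\log\det$ gives $\tr(Q_j^{-1}(\bar\Sigma-Q_j))\le0$. That is, $\tr(Q_j^{-1}\bar\Sigma)\le\dim E\le d$.

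Since $Q_j\in\mathcal C_j$, all but $D_1$ indices have $Q_j[i]\le3v_i$. By~\eqref{eq:level} with $\gamma=1/2$ and $L=1/16$, all but $CD_0$ have $v_i\le2\bs_i+q_i/8$. Combining the two proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Lemmas~\ref{lem:init} and~\ref{lem:update} maintain the inductive assumption in every round. Every undiscarded index of $F$ belongs to every $I_j$. Iterating Lemma~\ref{lem:update} for $j=3,\dots,J-1$ shows that all but $CJD_1\le Cd\Lambda^5$ indices of $F$ are undiscarded and satisfy
\begin{equation}\label{eq:good}
q_i:=Q_{J-1}[i]\le12\bs_i+2^{-(J-3)}nd\nu^2\bs_i\le13\bs_i .
\end{equation}
For these indices $q_i/16\le\bs_i$, so $|\hs_i-\bs_i|\le|B_J[i]-\bs_i|$.

Apply Lemma~\ref{lem:fit} in round $J$ with accuracy $\gamma/112$, using either~\eqref{eq:level} with $L=1$ or~\eqref{eq:param}. Apart from $CD_0\min\{\gamma^{-4},d\gamma^{-2}\}$ further indices, \eqref{eq:good} gives
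\[
|\hs_i-\bs_i|\le\tfrac{2\gamma}{112}(\bs_i+q_i)\le\tfrac\gamma4\bs_i .
\]
By Lemma~\ref{lem:mean}, $s_i\le\bs_i\le(1+\gamma/4)s_i$ apart from $CD_0/\gamma$ indices. Together these inequalities imply $|s_i/\hs_i-1|\le\gamma$, which proves~\eqref{eq:count} on $F$.

Every undiscarded $i\in F$ has $\hs_i\ge v_i/2$, with $v_i$ from round $J$. Hence $(s_i/\hs_i-4)_+\le2(\bs_i/v_i-2)_+$. Discarded indices contribute zero, so~\eqref{eq:excess} proves~\eqref{eq:l1} on $F$. A union bound over the two runs completes the proof.
\end{proof}

\section{Proofs for Weighted Least Squares}

\subsection{Lower Bounds}\label{app:lb}

All the lower bounds use a block version of the example in Section~\ref{sec:example}. We may reveal $\theta^*$ to the estimator and subtract it off, so take $\theta^*=0$.

Fix integers $\ell\ge1$ and $1\le r\le(d-1)/2$. Place $\lfloor(d-1)/(2r)\rfloor$ disjoint copies of the complete bipartite graph with $r$ vertices per side on the coordinates $1,\dots,d-1$. The graph has $m\asymp dr$ edges. For each edge $g=\{a,b\}$, the design contains $\ell$ copies of each of the two vectors
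\[
(e_a+e_b)/\sqrt2\ \pm\ e_d .
\]
Thus $n=2m\ell\asymp dr\ell$. The target is $z=e_d$.

For $\omega\in\{\pm1\}^m$, let $W_\omega$ be the adjacency matrix with signs $\omega$, and set
\[
\Sigma_\omega=(I_{d-1}+\gamma_0W_\omega)\oplus0,\qquad\gamma_0=c_0/\sqrt\ell,
\]
where $c_0\le1/2$ is a small constant. Observations on edge $g$ have variance $1+\gamma_0\omega_g\in[1/2,3/2]$. Let $\omega$ be uniform.

\emph{Semidefiniteness.} Suppose that $\ell\ge\max\{r,\log d\}$. Proposition~\ref{prop:facts}(iv) and a union bound over the blocks give $\|W_\omega\|\le C\sqrt\ell$ with probability at least $0.99$. For small enough $c_0$, it follows that
\begin{equation}\label{eq:psd}
\PP(\Sigma_\omega\succeq0)\ge0.99 .
\end{equation}

\emph{The oracle.} Let $\chi_i=\pm1$ be the last coordinate of $x_i$. Subject only to $\sum_ia_i\chi_i=1$, the norm $\|a\|_s$ is minimized by $a_i\propto\chi_i/s_i$. This vector is unbiased because the observations come in opposite pairs. Hence $V_0=(\sum_i1/s_i)^{-1}\le3/(2n)$ and
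\begin{equation}\label{eq:taustar}
\htau^*=\frac{\sum_g(1-\gamma_0\omega_g)\bar y_g}{\sum_g(1-\gamma_0\omega_g)},\qquad\bar y_g=\frac1{2\ell}\sum_{i\text{ on }g}\chi_iy_i .
\end{equation}
If $k$ observations are deleted, delete their partners too. This lowers $\sum_i1/s_i$ by at most $4k$, so
\begin{equation}\label{eq:bal}
V_k\le V_0/(1-6k/n)\le(1+12k/n)V_0\qquad(k\le n/12).
\end{equation}

\emph{Most edges reveal nothing.} The responses on one edge have law $P_\pm=\mathcal N(0,(1\pm\gamma_0)I_{2\ell})$. Their Kullback--Leibler divergence is at most $C\ell\gamma_0^2=Cc_0^2$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $0.1$. We can therefore write $P_\pm=0.9P_0+0.1P'_\pm$ for probability measures $P_0,P'_\pm$.

Generate the data by declaring each edge \emph{blind} independently with probability $0.9$. Draw its responses from $P_0$ if it is blind and from $P'_{\omega_g}$ otherwise. Let $\mathcal F$ be generated by all responses, the set of blind edges, the signs of the other edges, and the estimator's internal randomness. Given $\mathcal F$, the signs of the blind edges are independent and uniform.

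\begin{proof}[Proof of Theorem~\ref{thm:varlb}]
Take $\ell=\lfloor c_0^2/(4\gamma^2)\rfloor$ and $r=\min\{\ell,\lfloor(d-1)/2\rfloor\}$. Then $\ell\ge\max\{r,\log d\}$, $\gamma_0\ge2\gamma$, and $n$ has the stated order. No value $\hs_i$ satisfies $|s/\hs_i-1|\le\gamma$ for both $s=1+\gamma_0$ and $s=1-\gamma_0$. So each observation on a blind edge is an error with conditional probability at least $1/2$, and the expected number of errors is at least $0.45n$. By~\eqref{eq:psd}, indefinite matrices account for at most $0.01n$ of this. Some semidefinite $\Sigma_\omega$ therefore gives at least $0.44n$.
\end{proof}

\begin{lemma}\label{lem:anti}
For $d\ge C$ and uniform $\omega$, every estimator has $\Reg(\htau)\ge c_1V_0/\ell$ with probability at least $0.98$, where $c_1\in(0,1)$ is universal.
\end{lemma}
\begin{proof}
Let $t=1/(4\sqrt\ell)$. Given $\omega_g$, the variable $\bar y_g$ is centered normal with standard deviation at least $2t$, so $\PP(\bar y_g\ge t)>0.3$. An edge is thus blind with $\bar y_g\ge t$ with probability at least $0.2$, and likewise for $\bar y_g\le-t$. Edges are independent and $m$ is large. With probability at least $0.99$, there are at least $m'=\lceil m/10\rceil$ blind edges of each kind. On this $\mathcal F$-measurable event, at least $m'$ blind edges have $|\bar y_g-\htau|\ge t$, whatever the value of $\htau$.

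By~\eqref{eq:taustar},
\[
|\htau^*-\htau|\ge\frac1{2m}\Big|\sum_g(1-\gamma_0\omega_g)(\bar y_g-\htau)\Big|=\frac{\gamma_0}{2m}\Big|Z-\sum_{g\text{ blind}}\omega_g(\bar y_g-\htau)\Big|
\]
for an $\mathcal F$-measurable $Z$. A closed interval of half-length $t\sqrt{m'}/400$ is covered by at most $\sqrt{m'}/200+2$ open intervals of length $2t$. By Proposition~\ref{prop:facts}(v), the last absolute value is at most $t\sqrt{m'}/400$ with conditional probability at most $1/200+2/\sqrt{m'}\le0.01$. Otherwise $\Reg(\htau)\ge c\gamma_0^2/(m\ell)\ge c_1V_0/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For (a), take $\ell=\lceil\max\{\sqrt{n_0/d},\,n_0/d^2\}\rceil$ and $r=\min\{\ell,\lfloor(d-1)/2\rfloor\}$. Then $n\asymp n_0$, $\ell\ge\max\{r,\log d\}$, and $1/\ell\asymp\min\{\sqrt{d/n},d^2/n\}$. By Lemma~\ref{lem:anti} and~\eqref{eq:psd}, some semidefinite $\Sigma_\omega$ gives regret at least $c_1V_0/\ell$ with probability at least $0.97$. Balance follows from~\eqref{eq:bal}.

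For (b), every $\omega$ is allowed. Take $\ell=\lceil n_0/d^2\rceil$ and $r=\min\{\lceil n_0/d\rceil,\lfloor(d-1)/2\rfloor\}$. Then $n\asymp n_0$ and $1/\ell\asymp\min\{1,d^2/n\}$, and Lemma~\ref{lem:anti} applies.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:K}]
Take $\ell=\min\{d,\lfloor c_1/(2A\epsilon)\rfloor\}\ge\log d$ and $r=\min\{\ell,\lfloor(d-1)/2\rfloor\}$. If $K\le n/12$, then Lemma~\ref{lem:anti}, \eqref{eq:psd} and~\eqref{eq:bal} force $c_1/\ell\le A(\epsilon+24K/n)$. Hence $K\ge c_1n/(48A\ell)$, which also holds if $K>n/12$. Finally, $n/\ell\asymp d\ell\ge cA^{-1}d\min\{d,1/\epsilon\}$.
\end{proof}

\subsection{Upper Bound}\label{app:ub}

For an index set $G$, let $V_k^G$ be the quantity~\eqref{eq:Vk} computed from the observations in $G$ alone. Let $f_i(u)=x_i^\top u/\sigma_i$. Let $\trim_k^G(u)$ be the sum of $(f_i(u)^2)_{i\in G}$ with its $k$ largest terms removed. We omit the superscript when $G$ contains all indices. Then
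\begin{align}
V_k^G&=\sup_u\big\{2z^\top u-\trim_k^G(u)\big\},\label{eq:dual}\\
\trim_k^G(u)&=\max_{t\ge0}\Big\{\sum_{i\in G}\min\{f_i(u)^2,t\}-kt\Big\}.\label{eq:trim}
\end{align}
The first identity is least squares duality for each deleted set, and it includes the case of infinite value. In the second, the inequality $\ge$ holds for each $t$, with equality at the $(k+1)$-st largest term, or at zero if there is none.

\begin{lemma}[Capping]\label{lem:cap}
If $V_k^G<\infty$, some unbiased $b$ supported on $G$ satisfies $\|b\|_s^2+k\max_ib_i^2s_i\le V_k^G$.
\end{lemma}
\begin{proof}
Let $\mu$ range over the nonnegative vectors on $G$ with sum $k$. By Proposition~\ref{prop:facts}(vi) and least squares duality, the minimum of the left side over $b$ equals
\[
\max_\mu\min_b\sum_{i\in G}b_i^2s_i(1+\mu_i)=\max_\mu\sup_u\Big\{2z^\top u-\sum_{i\in G}\Big(1-\frac{\mu_i}{1+\mu_i}\Big)f_i(u)^2\Big\}.
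\]
The numbers $\mu_i/(1+\mu_i)$ lie in $[0,1]$ and sum to at most $k$. So the last sum is at least $\trim_k^G(u)$, and~\eqref{eq:dual} applies.
\end{proof}

\begin{lemma}[Estimated weights]\label{lem:stable}
Assume~\eqref{eq:count} and~\eqref{eq:l1}, and let $k$ be as in Algorithm~\ref{alg:cwls} with $C_3$ large enough. Let $F\in\{F_1,F_2\}$ have $V_{3k}^F<\infty$. Then the program~\eqref{eq:P} on $F$ is feasible, and its solution $a$ satisfies
\[
\|a\|_s^2\le(1+\epsilon)V_{3k}^F,\qquad\|a\|_s^2\le3P(a)\le6V_{3k}^F .
\]
\end{lemma}
\begin{proof}
All indices in this proof lie in $F$. Let $\rho_i=s_i/\hs_i$ and $S=\{i:\rho_i<1/2\}$. By~\eqref{eq:count}, $|S|\le16D\le k$. For $i\notin S$, define $h_i=(\rho_i-1)^2/\rho_i$, so that
\[
\rho_i-2\le h_i\le\min\{\rho_i,\,2(\rho_i-1)^2\}.
\]
For $0<t\le4$, \eqref{eq:count} with $\gamma=\sqrt t/2$ gives $\#\{i\notin S:h_i>t\}\le\min\{n,\,16D/t^2,\,4Dd/t\}$. Integrate over $t\in[\epsilon/4,4]$ and add~\eqref{eq:l1} to obtain
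\begin{equation}\label{eq:h}
\sum_{i\notin S}(h_i-\epsilon/4)_+\le D+\min\{64D/\epsilon,\ 1+4Dd\log(4n)\}\le k .
\end{equation}

Write $M(a)=\max_ia_i^2\hs_i$. Lemma~\ref{lem:cap} gives an unbiased $b$ supported on $F\setminus S$ with
\begin{equation}\label{eq:b}
\|b\|_s^2+kM(b)\le\|b\|_s^2+2k\max_ib_i^2s_i\le V_{2k}^{F\setminus S}\le V_{3k}^F .
\end{equation}
In particular the program is feasible. Both $a$ and $b$ vanish where $\hs_i=\infty$, and we omit those indices. Optimality of $a$ along the segment toward $b$, together with convexity of $M$, gives
\[
2\sum_ia_i(a_i-b_i)\hs_i\le kM(b)-kM(a).
\]
Therefore
\begin{align*}
\|a\|_s^2-\|b\|_s^2&=\sum_i\big[2a_i(a_i-b_i)-(a_i-b_i)^2\big]s_i\\
&\le kM(b)-kM(a)+\sum_i\big[2a_i(a_i-b_i)(s_i-\hs_i)-(a_i-b_i)^2s_i\big].
\end{align*}
For $i\in S$ the last bracket is nonpositive, since $b_i=0$ and $s_i<\hs_i$. For $i\notin S$, maximizing over $a_i-b_i$ bounds it by $a_i^2(s_i-\hs_i)^2/s_i=a_i^2\hs_ih_i$. Using~\eqref{eq:h} and $\hs_i\le2s_i$ off $S$,
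\[
\sum_{i\notin S}a_i^2\hs_ih_i\le\tfrac\epsilon2\|a\|_s^2+kM(a).
\]
The terms $kM(a)$ cancel, and~\eqref{eq:b} yields $(1-\epsilon/2)\|a\|_s^2\le V_{3k}^F$. This proves the first claim, since $(1-\epsilon/2)^{-1}\le1+\epsilon$.

For the second, use $\rho_i\le2+h_i$ off $S$ and $\rho_i<1/2$ on $S$. By~\eqref{eq:h},
\[
\|a\|_s^2=\sum_ia_i^2\hs_i\rho_i\le(2+\epsilon/4)\sum_ia_i^2\hs_i+kM(a)\le3P(a).
\]
Finally, $P(a)\le P(b)\le2\|b\|_s^2+kM(b)\le2V_{3k}^F$.
\end{proof}

The last lemma shows that splitting the data costs only further deletions, with no multiplicative loss.

\begin{lemma}[Splitting]\label{lem:split}
With probability at least $1-\delta$ over the split, for every integer $k\ge0$,
\[
\tfrac14\big(V_k^{F_1}+V_k^{F_2}\big)\le V_{k'},\qquad k'=8k+\lceil Cd\Lambda\rceil .
\]
\end{lemma}
\begin{proof}
Let $\varsigma_i=1$ on $F_1$ and $\varsigma_i=-1$ on $F_2$. For $u_1,u_2\in\R^d$, put
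\[
\alpha_i=\min\{f_i(u_1)^2,4\},\qquad\beta_i=\min\{f_i(u_2)^2,4\},\qquad\phi_i=\alpha_i-\beta_i .
\]
We first show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:offset}
\sum_i\Big(\frac{\varsigma_i\phi_i}2+\frac{\phi_i^2}{64}\Big)\ge-Cd\Lambda\qquad\text{for all }u_1,u_2 .
\end{equation}
For fixed $\phi$, call this sum $X$. Since $\cosh(\phi_i/16)\le e^{\phi_i^2/512}$, we have $\E e^{-X/8}\le1$, and so $\PP(X<-8t)\le e^{-t}$. The signs of the affine functions $f_i(u)-l/n$, for integers $|l|\le2n$, divide $\R^d$ into at most $(10n^2+1)^d$ cells. When $u_1$ and $u_2$ each move within a cell, each $\phi_i$ changes by at most $8/n$ and $X$ changes by at most $5$. A union bound over one representative of each pair of cells proves~\eqref{eq:offset}.

On this event, we claim that for all $u_1,u_2$, with $u=(u_1+u_2)/2$,
\begin{equation}\label{eq:claim}
\trim_k^{F_1}(u_1)+\trim_k^{F_2}(u_2)\ge\trim_{k'}(u).
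\end{equation}
Let $t$ attain the maximum in~\eqref{eq:trim} for the right side. If $t=0$, the right side vanishes. Otherwise rescale $u_1$ and $u_2$ so that $t=1$. For every $i$,
\begin{equation}\label{eq:pointwise}
\frac{\alpha_i+\beta_i}2\ge\min\{f_i(u)^2,1\}+\frac{\phi_i^2}{64}.
\end{equation}
Indeed, if $\alpha_i$ or $\beta_i$ equals $4$, the left side is at least $2$ and the right side is at most $5/4$. Otherwise let $g_i=f_i(u_1-u_2)/2$. Then the left side equals $f_i(u)^2+g_i^2$, and $|\phi_i|=4|f_i(u)g_i|\le8|g_i|$.

Now apply~\eqref{eq:trim} with $t=4$ on each half, followed by~\eqref{eq:pointwise} and~\eqref{eq:offset}. The left side of~\eqref{eq:claim} is at least
\[
\sum_i\frac{\alpha_i+\beta_i+\varsigma_i\phi_i}2-8k\ \ge\ \sum_i\min\{f_i(u)^2,1\}-k'\ =\ \trim_{k'}(u).
\]
This proves~\eqref{eq:claim}. By~\eqref{eq:dual} and a change of scale,
\[
\tfrac14\big(V_k^{F_1}+V_k^{F_2}\big)=\sup_{u_1,u_2}\big\{z^\top(u_1+u_2)-\trim_k^{F_1}(u_1)-\trim_k^{F_2}(u_2)\big\}\le V_{k'}.\qedhere
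\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $a^{(h)}=0$ if its program is infeasible, and let $a=(a^{(1)}+a^{(2)})/2$. The restriction of $a$ to $F_1$ is determined by the algorithm's random labels and the responses in $F_2$. Conditionally on these, $\sum_{i\in F_1}a_i\eta_i$ and $\sum_{i\in F_1}(a_i-a_i^*)\eta_i$ are centered normal variables. The same holds with the halves exchanged. Apply the Gaussian tail bound to these four sums, each with failure probability $\delta/2$, and add the two halves. With probability at least $1-2\delta$,
\begin{equation}\label{eq:tails}
\Big(\sum_ia_i\eta_i\Big)^2\le4\log(4/\delta)\|a\|_s^2,\qquad
\Big(\sum_i(a_i-a_i^*)\eta_i\Big)^2\le4\log(4/\delta)\|a-a^*\|_s^2 .
\end{equation}
Intersect this event with those of Theorem~\ref{thm:var} and Lemma~\ref{lem:split}. The total failure probability is at most $4\delta$.

Suppose first that $V_K<\infty$. For large enough $C_3$ we have $24k+\lceil Cd\Lambda\rceil\le K$, so Lemma~\ref{lem:split} gives $\frac14(V_{3k}^{F_1}+V_{3k}^{F_2})\le V_K$. By Lemma~\ref{lem:stable}, both programs are feasible, $a$ is unbiased, and
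\[
\|a\|_s^2=\tfrac14\big(\|a^{(1)}\|_s^2+\|a^{(2)}\|_s^2\big)\le(1+\epsilon)V_K,\qquad\|a\|_s^2\le\widehat V\le6V_K .
\]
Since $a^*$ is the unbiased vector of least norm, $\|a-a^*\|_s^2=\|a\|_s^2-V_0$. The two sums in~\eqref{eq:tails} equal $\htau-z^\top\theta^*$ and $\htau-\htau^*$. This proves~\eqref{eq:oracle} and~\eqref{eq:ci}.

If $V_K=\infty$, only the first inequality of~\eqref{eq:ci} needs proof, and only when both programs are feasible. The bound $\|a^{(h)}\|_s^2\le3P(a^{(h)})$ in Lemma~\ref{lem:stable} used only~\eqref{eq:h}, so it still holds. Hence $\|a\|_s^2\le\widehat V$, and~\eqref{eq:tails} gives the claim.
\end{proof}

\end{document}
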